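# The Price of Coherence in Joint Covariance–Precision Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Nguyen and Xu estimate a covariance matrix under the Frobenius loss and a precision matrix under Stein's loss, subject to the constraint that the two estimates are inverses of each other. We ask how much statistical accuracy this constraint costs. For $n$ Gaussian samples in dimension $p$, we determine the Pareto frontier of the two worst-case risks. The cost is strictly positive, but it does not depend on the dimension: the frontier is exactly that of estimating a single variance. The lower bound holds for all $n\ge p+2$. It is attained in closed form when $n\ge 12p+15$, and it is attained for all large $n$ whenever $p/n$ is bounded away from one. When $n/p$ exceeds an absolute constant, we also construct a nonlinear shrinkage estimator with smaller Frobenius risk than the sample covariance matrix at every population covariance. Its inverse has the smallest worst-case Stein risk compatible with this guarantee, which exceeds the minimax value by about $2/n^2$. For the estimator of Chen, Nguyen and Xu, the excess is at least of order $p^3/n^2$ under every tuning rule.

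## 1 Introduction

Many decision models take both a covariance matrix $\Sigma_0$ and its inverse as inputs. A mean–variance investor, for example, builds a portfolio from $\Sigma_0^{-1}$ and measures its risk with $\Sigma_0$. If the two matrices are estimated separately, the inputs may not describe any single distribution. We call a pair of estimators $(\Sigma,X)$ *coherent* if $X\Sigma=I$.

Classical decision theory treats the two matrices one at a time. James and Stein (1961) obtained a minimax covariance estimator by reweighting the Cholesky factor of the sample covariance matrix. Following Stein, Dey and Srinivasan (1985) showed that the weights can be attached to the sample eigenvalues instead. For the precision matrix under Stein's loss, the minimax weights are given by Krishnamoorthy and Gupta (1989). Perron (1997) and Sheena (2003) analyzed their eigenvalue version for $p=2$ and $p=3$. These results do not control the Frobenius risk of the inverse of the precision estimator.

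Random matrix theory provides nonlinear shrinkage estimators that are asymptotically optimal for a given loss (Ledoit and Péché, 2011; Ledoit and Wolf, 2012; Ding, Li and Yang, 2024; Bodnar, Derumigny and Parolya, 2026). These guarantees are limit statements under conditions on the population spectrum. They do not give exact risk bounds over all $\Sigma_0$.

A third line of work derives shrinkage from distributionally robust optimization, either for the precision matrix (Nguyen, Kuhn and Mohajerin Esfahani, 2022) or for the covariance matrix (Yue, Rychener, Kuhn and Nguyen, 2024). Chen, Nguyen and Xu (2025) combine the two tasks. Their estimator, SCOPE, minimizes a worst-case weighted sum of the Frobenius loss of $\Sigma$ and Stein's loss of $X$ subject to $X\Sigma=I$. Their proof shows that the constraint is free in that model, because the unconstrained minimizer already satisfies it.

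This suggests a question that, to our knowledge, has not been studied. *Is coherence also free statistically, when each of the two estimates must have a small risk whatever $\Sigma_0$ is? If not, what does it cost?* Table 1 summarizes the answer.

| Estimator | Frobenius guarantee | Worst-case Stein risk of the inverse, minus the minimax value |
|---|---|---|
| Sample covariance | Benchmark | Of order $p^3/n^2$ |
| SCOPE, any tuning | — | At least $\binom{p-1}{3}/(3n^2)$ |
| $\Sigma_c$ with $c=n/(n+2)$ (this paper) | Risk at most $2\operatorname{Tr}(\Sigma_0)^2/(n+2)$ | About $8/n^2$, optimal given the guarantee |
| $\Sigma^\dagger$ (this paper) | Beats the benchmark at every $\Sigma_0$ | About $2/n^2$, optimal given the guarantee |

*Table 1. Coherent estimators when $n/p$ exceeds an absolute constant.*

**Contributions.**

- We prove a lower bound on the pair of worst-case risks of any coherent estimator. The bound is an explicit curve that does not involve $p$ (Theorem 1).
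- We show that every point of this curve is attained exactly, throughout the proportional regime $p\le(1-\delta)n$ (Theorem 2).
- We find the exact minimax Stein risk among estimators that are never worse than the sample covariance matrix in Frobenius risk, when $n/p$ exceeds an absolute constant (Theorem 3).
- We show that no choice of shrinkage target and radius makes the excess risk of SCOPE dimension-free (Theorem 4).

Section 2 formulates the problem. Section 3 characterizes the frontier, Section 4 treats dominance over the sample covariance matrix, and Section 5 treats SCOPE. All proofs are in the appendix.

**Notations.** We write $\mathbb S^p_{++}$ for the positive definite matrices, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\psi(x)\triangleq x-1-\log x$. The eigenvalues of $\Sigma_0$ are $\lambda_1\ge\dots\ge\lambda_p$. The sample covariance matrix $\widehat\Sigma$ has eigenvalues $b_1>\dots>b_p$, distinct almost surely, and unit eigenvectors $v_1,\dots,v_p$. Eigenvalues are listed in *decreasing* order unless stated otherwise.

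## 2 Coherent Estimation and Its Two Risks

Let $p\ge2$ and $n\ge p+2$. We observe independent samples $\xi_1,\dots,\xi_n\sim\mathcal N(0,\Sigma_0)$ with $\Sigma_0\in\mathbb S^p_{++}$, and set $\widehat\Sigma=\frac1n\sum_i\xi_i\xi_i^\top$. An *estimator* $\Sigma$ is a measurable, possibly randomized, function of the samples with values in $\mathbb S^p_{++}$. It stands for the coherent pair $(\Sigma,\Sigma^{-1})$. Define
$$
L(\Sigma,\Sigma_0)\triangleq\langle\Sigma^{-1},\Sigma_0\rangle-\log\det(\Sigma^{-1}\Sigma_0)-p,
$$
$$
R_F(\Sigma)\triangleq\mathbb E\|\Sigma-\Sigma_0\|_F^2,\qquad R_S(\Sigma)\triangleq\mathbb E\,L(\Sigma,\Sigma_0).
$$
Up to terms that do not involve the estimator, these are the two losses of the SCOPE model, evaluated under the true distribution.

The minimax value of $R_S$ is (Krishnamoorthy and Gupta, 1989)
$$
M_{n,p}\triangleq\sum_{i=1}^p\log\omega_i+\mathbb E\log\det(\Sigma_0^{-1}\widehat\Sigma),\qquad \omega_i\triangleq\frac{n(n-1)}{(n-i)(n-i-1)}. \tag{1}
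$$
The expectation equals $\sum_i\mathbb E\log(\chi^2_{n-i+1}/n)$. The value $M_{n,p}$ is the constant risk of $T\Omega T^\top$, where $T$ is the lower Cholesky factor of $\widehat\Sigma$ and $\Omega\triangleq\operatorname{diag}(\omega_1,\dots,\omega_p)$.

The Frobenius risk depends on the scale of $\Sigma_0$, so we measure it relative to the total variance. Our two criteria are
$$
\alpha(\Sigma)\triangleq\sup_{\Sigma_0}\frac{R_F(\Sigma)}{\operatorname{Tr}(\Sigma_0)^2},\qquad \beta(\Sigma)\triangleq\sup_{\Sigma_0}R_S(\Sigma)-M_{n,p}.
$$
In dimension one, the estimator $c\widehat\Sigma$ has $(\alpha,\beta)=(A(c),B(c))$, where
$$
A(c)\triangleq(c-1)^2+\frac{2c^2}{n},\qquad B(c)\triangleq\psi\Big(\frac{n}{(n-2)c}\Big).
$$
On the interval $\mathcal I\triangleq[\frac n{n+2},\frac n{n-2}]$, the function $A$ increases strictly from its minimum $2/(n+2)$, and $B$ decreases strictly to $0$. Without coherence, the corner $(2/(n+2),0)$ is attained in every dimension, by reporting $\frac n{n+2}\widehat\Sigma$ and $(T\Omega T^\top)^{-1}$.

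**Difficulty of the problem and comparison with Chen, Nguyen and Xu (2025).** Under any one prior, both losses are minimized by the posterior mean of $\Sigma_0$. The same agreement makes coherence free in the SCOPE model, where a single adversary controls both losses. Here the two suprema are taken separately, and the two separate solutions are far apart. One deflates every direction, while the other inflates by factors up to $\omega_p\approx(1-p/n)^{-2}$. One might therefore expect the cost of reconciling them to grow with $p$.

## 3 The Minimax Frontier

### 3.1 A Lower Bound

**Theorem 1 (Lower bound).** *For every estimator $\Sigma$ with finite $\alpha(\Sigma)$ and $\beta(\Sigma)$, there is $c\in\mathcal I$ such that $\alpha(\Sigma)\ge A(c)$ and $\beta(\Sigma)\ge B(c)$.*

Thus no coherent pair attains the corner $(2/(n+2),0)$. The Frobenius loss is not invariant under triangular transformations, so the Hunt–Stein theorem (Kiefer, 1957) does not apply directly. We run the invariance argument along population spectra with widely separated eigenvalues, a regime used by Takemura and Sheena (2005) to study tail minimaxity.

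### 3.2 Attainment

For $c\in\mathcal I$, define the Stein-type estimator
$$
\Sigma_c\triangleq c\,b_1v_1v_1^\top+\sum_{i=2}^p\omega_i b_iv_iv_i^\top .
$$

**Theorem 2 (Exact frontier).** *Let $c\in\mathcal I$.*

*(i) If $n\ge12p+15$, then $\alpha(\Sigma_c)=A(c)$ and $\beta(\Sigma_c)=B(c)$.*

*(ii) For every $\delta\in(0,1)$ there is $n_0(\delta)$ such that, if $n\ge n_0(\delta)$ and $p\le(1-\delta)n$, some estimator has $\alpha=A(c)$ and $\beta=B(c)$.*

*In both cases, the Pareto frontier of the finite pairs $(\alpha,\beta)$ is exactly $\{(A(c),B(c)):c\in\mathcal I\}$.*

These are equalities at finite $n$ and $p$. The conflict between the two losses is confined to the weight of the largest eigenvalue. Insisting on $\alpha=2/(n+2)$ costs $\psi(\frac{n+2}{n-2})\le8/(n-2)^2$ in Stein risk. Insisting on $\beta=0$ multiplies $\alpha$ by $(\frac{n+2}{n-2})^2$.

The estimator in (ii) is randomized. It moves from $\Sigma_c$ to a sample-splitting estimator as the sample spectrum becomes flat. The splitting device comes from Abadir, Distaso and Žikeš (2014) and Lam (2016).

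## 4 Dominating the Sample Covariance Matrix at the Optimal Price

A bound on $\alpha$ controls only the worst case. A user may want the stronger guarantee
$$
R_F(\Sigma)\le R_F(\widehat\Sigma)=\frac{\operatorname{Tr}(\Sigma_0)^2+\|\Sigma_0\|_F^2}{n}\qquad\text{for every }\Sigma_0. \tag{2}
$$
This implies $\alpha(\Sigma)\le2/n=A(1)$. We show that it costs no more than this weaker requirement.

The construction subtracts from each eigenvalue a multiple of the variance lying below it. Let $c_1=1$ and $c_i=\omega_i$ for $i\ge2$, and put
$$
t_1\triangleq b_2\Big(1-\frac{b_2}{b_1}\Big)^2+\sum_{j\ge3}b_j,\qquad t_i\triangleq\sum_{j>i}b_j\quad(i\ge2).
$$
For a constant $\kappa$, define
$$
\Sigma^\dagger\triangleq\sum_{i=1}^p\Big(c_ib_i-\frac{\kappa}{n}t_i\Big)v_iv_i^\top .
$$

**Theorem 3 (Optimal simultaneous dominance).**

*(i) Every estimator satisfying (2) has $\beta\ge B(1)=\psi(\frac n{n-2})$.*

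*(ii) There are absolute constants $\kappa\in(1,2)$ and $C_0$ such that, for $n\ge C_0p$ and every $\Sigma_0$,*
$$
R_F(\Sigma^\dagger)\le R_F(\widehat\Sigma)-\frac1{200n^2}\sum_{j=2}^pj^2\lambda_j^2,
$$
$$
R_S(\Sigma^\dagger)<M_{n,p}+B(1)=R_S(\widehat\Sigma)-\sum_{i=2}^p\psi(\omega_i).
$$

*Hence, for $n\ge C_0p$, the minimax Stein risk subject to (2) is exactly $M_{n,p}+\psi(\frac n{n-2})$.*

Part (i) holds for all $n\ge p+2$. It shows that the inverse of a minimax precision estimator is always worse than $\widehat\Sigma$ in Frobenius risk at some $\Sigma_0$. Part (ii) shows how little must be given up to repair this. The sample precision matrix exceeds the minimax risk by $\sum_{i=1}^p\psi(\omega_i)$, and $\Sigma^\dagger$ removes every term of this sum except the smallest.

## 5 Worst-Case Risk of SCOPE

For $\tau,\rho>0$, SCOPE maximizes $\log\det\Sigma-\frac\tau2\|\Sigma\|_F^2$ over a divergence ball of radius $\rho$ around $\widehat\Sigma$. By Proposition 1 and Theorem 2 of Chen, Nguyen and Xu (2025), it equals $\sum_ix_iv_iv_i^\top$, where
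$$
\frac1{x_i}-\tau x_i=\gamma\,\frac{\partial d}{\partial a}(x_i,b_i)\qquad\text{for a common }\gamma\ge0 \tag{3}
$$
and $d$ is the generator of the divergence. For their five divergences, $a\,\partial_ad(a,b)=a^qh(a/b)$ with $h$ continuous and strictly increasing; see Table 2.

| Divergence | $d(a,b)$ | $q$ | $h(m)$ |
|---|---|---|---|
| Kullback–Leibler | $\frac12(\frac ab-1-\log\frac ab)$ | 0 | $(m-1)/2$ |
| Symmetrized Stein | $\frac12(\frac ab+\frac ba-2)$ | 0 | $(m-1/m)/2$ |
| Wasserstein | $(\sqrt a-\sqrt b)^2$ | 1 | $1-m^{-1/2}$ |
| Weighted Frobenius | $(a-b)^2/b$ | 1 | $2(m-1)$ |
| Squared Frobenius | $(a-b)^2$ | 2 | $2(1-1/m)$ |

*Table 2. The generators used by SCOPE.*

**Theorem 4 (Gap of SCOPE).** *Let $p\ge4$. Let $\Sigma^\star$ be SCOPE with a divergence from Table 2, where $\tau$ and $\rho$ are arbitrary positive measurable functions of the samples. Then*
$$
\beta(\Sigma^\star)\ge\frac{(p-1)(p-2)(p-3)}{18n^2}.
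$$

The reason is that, when the eigenvalues are widely separated, equation (3) multiplies all but two of them by nearly the same factor. Minimaxity calls for the $p$ distinct factors $\omega_i$. For $n=1000$ and $p=50$, the bound exceeds $6\times10^{-3}$, while every point of the frontier has $\beta<8.1\times10^{-6}$. This is a worst-case statement, and it is compatible with good performance of SCOPE on particular spectra.

## 6 Concluding Remarks

In the ranges covered by Theorems 2 and 3, requiring the covariance and precision estimates to be inverses costs exactly as much as it does for a single variance.

The lower bounds hold for all $n\ge p+2$, but we have not proved attainment when $p/n\to1$, or for small $n$ with $n<12p+15$. The constants $n_0(\delta)$, $\kappa$ and $C_0$ are not computed. The results are for Gaussian data, and we do not claim that our estimators match the oracle shrinker at each spectrum. Whether one estimator can lie on the frontier and also have that property is open.

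# Appendix

## A Side Results

Throughout the appendix, $\partial_i=\partial/\partial b_i$ and
$$
\sigma_i\triangleq v_i^\top\Sigma_0v_i,\quad s_i\triangleq\frac{\sigma_i}{b_i},\quad r_{ij}\triangleq\frac{b_j}{b_i},\quad [g]_{ij}\triangleq\frac{g_i-g_j}{b_i-b_j},\quad \Delta\triangleq\operatorname{Tr}(\Sigma_0)^2-\|\Sigma_0\|_F^2 .
$$
For $\Sigma=\sum_ix_iv_iv_i^\top$, direct expansion and (1) give
$$
\|\Sigma-\Sigma_0\|_F^2=\sum_i(x_i-\sigma_i)^2+\|\Sigma_0\|_F^2-\sum_i\sigma_i^2, \tag{4}
$$
$$
R_S(\Sigma)=M_{n,p}+\mathbb E\sum_i\Big(\frac{\sigma_i}{x_i}+\log\frac{x_i}{\omega_ib_i}-1\Big). \tag{5}
$$

Call $g=(g_1,\dots,g_p)$ *regular* if it is continuously differentiable on $\{b_1>\dots>b_p>0\}$ and all $|g_j|$ and $|b_i\partial_ig_j|$ are bounded by a polynomial in $b_1$. The next lemma gives two forms of the Stein–Haff identity (Haff, 1979). We include a proof because the matrix functions we use are discontinuous where eigenvalues collide.

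**Lemma 1 (Two integration-by-parts formulas).** *Let $g$ be regular, and set*
$$
\phi_i\triangleq\frac{g_i}{n-i-1}+\sum_{j>i}\frac{g_j}{(n-j)(n-j-1)},\qquad\text{so that}\quad\phi_i-\phi_{i+1}=\frac{g_i-g_{i+1}}{n-i-1}. \tag{6}
$$
*Then*
$$
n\,\mathbb E\sum_ig_i(b_i-\sigma_i)=\mathbb E\sum_i\sigma_i\Big(2b_i\partial_ig_i+\sum_{j\ne i}b_j[g]_{ij}\Big), \tag{7}
$$
$$
\mathbb E\sum_ig_i(\omega_i-s_i)=\mathbb E\Big[2\sum_is_ib_i\partial_i\phi_i+\sum_{i<j}(s_i+s_j)\frac{r_{ij}}{1-r_{ij}}(\phi_i-\phi_j)\Big]. \tag{8}
$$

*Proof.* We first show that every regular $u$ satisfies
$$
n\,\mathbb E\sum_iu_i=\mathbb E\sum_i\sigma_i\Big((n-p-1)\frac{u_i}{b_i}+2\partial_iu_i+\sum_{j\ne i}[u]_{ij}\Big). \tag{9}
$$
Suppose $u$ has compact support in $\{b_1>\dots>b_p>0\}$, and let $U=\sum_iu_iv_iv_i^\top$. The log-density of $\widehat\Sigma$ has gradient $\frac{n-p-1}2\widehat\Sigma^{-1}-\frac n2\Sigma_0^{-1}$. Its inner product with the vector field $\Sigma_0U+U\Sigma_0$ is $(n-p-1)\sum_is_iu_i-n\sum_iu_i$.

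To compute the divergence of this field, use the orthonormal basis $E_{ii}=v_iv_i^\top$ and $E_{ij}=(v_iv_j^\top+v_jv_i^\top)/\sqrt2$ for $i<j$. The derivative of $U$ is $\sum_k(\partial_iu_k)E_{kk}$ in direction $E_{ii}$, and $[u]_{ij}E_{ij}$ in direction $E_{ij}$. The divergence is therefore $2\sum_i\sigma_i\partial_iu_i+\sum_{i<j}(\sigma_i+\sigma_j)[u]_{ij}$. Integration by parts gives (9).

For general $u$, take a smooth $\chi$ that vanishes on $[0,1]$ and equals one on $[2,\infty)$. Multiply $u$ by
$$
\prod_i\chi(b_i/\epsilon)\,\chi(1/(\epsilon b_i))\prod_{i<j}\chi((b_i-b_j)/\epsilon).
$$
Uniformly in $\epsilon$, all integrands in (9) are bounded by a polynomial in $b_1$ times $1+\sum_ib_i^{-1}+\sum_{i<j}(b_i-b_j)^{-1}$. This is integrable, because the eigenvalue density is at most $C\prod_ib_i^{(n-p-1)/2}e^{-b_i/C}\prod_{i<j}(b_i-b_j)$ for some $C=C(n,\Sigma_0)$. Dominated convergence as $\epsilon\downarrow0$ proves (9).

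Taking $u_i=b_ig_i$ gives (7). For (8), take $u=\phi$. For $i<j$, we have
$$
b_j[\phi]_{ij}=\frac{r_{ij}}{1-r_{ij}}(\phi_i-\phi_j),\qquad b_i[\phi]_{ij}=\phi_i-\phi_j+b_j[\phi]_{ij}.
$$
Downward induction in (6) gives $(n-p-1)\phi_i+\sum_{j>i}(\phi_i-\phi_j)=g_i$. Summing (6) gives $n\sum_i\phi_i=\sum_i\omega_ig_i$. Substituting these into (9) yields (8). ∎

Taking $g\equiv1$ in (8) and using (5) shows that $R_S(\widehat\Sigma)=M_{n,p}+\sum_i\psi(\omega_i)$.

**Lemma 2 (Risk bounds with remainders).** *Let $\Sigma=\sum_ic_ib_iv_iv_i^\top$ with constants $0<c_1\le\dots\le c_p$.*

*(i) If $c_i=\omega_i$ for all $i>l$, then*
$$
R_S(\Sigma)\le M_{n,p}+\sum_{i\le l}\psi(\omega_i/c_i)-\frac2{n^2}\,\mathbb E\sum_{l<i<j}(j-i)(s_i+s_j)r_{ij}.
$$

*(ii) Let $2\le k\le p$ and $n\ge12k+15$. If $c_1=c\in\mathcal I$ and $c_i=\omega_{\min(i,k)}$ for $i\ge2$, then*
$$
R_F(\Sigma)\le A(c)\operatorname{Tr}(\Sigma_0)^2-\frac{n-12k-15}{n^2}\,\Delta .
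$$

*Proof.* Part (i). Apply (5) and (8) with $g_i=1/c_i$. By (6), the differences $\phi_i-\phi_{i+1}$ are nonnegative. For $i>l$ they equal
$$
\frac{1/\omega_i-1/\omega_{i+1}}{n-i-1}=\frac2{n(n-1)}. \tag{10}
$$
The claim follows from $r_{ij}/(1-r_{ij})\ge r_{ij}$.

Part (ii). Since $(c-1)^2+c^2/n\ge1/(n+1)\ge(n-1)/n^2$, we have
$$
R_F(c\widehat\Sigma)=A(c)\operatorname{Tr}(\Sigma_0)^2-\Big((c-1)^2+\frac{c^2}n\Big)\Delta\le A(c)\operatorname{Tr}(\Sigma_0)^2-\frac{n-1}{n^2}\Delta .
$$
Put $e_i=c_i-c$, so that $0=e_1\le\dots\le e_p$. By (4),
$$
R_F(\Sigma)-R_F(c\widehat\Sigma)=\mathbb E\sum_{i\ge2}\big((c_i-1)^2-(c-1)^2\big)b_i^2+2\,\mathbb E\sum_ie_ib_i(b_i-\sigma_i). \tag{11}
$$
For $i\le k$, let $z=(i+1)/n\le1/12$. Then
$$
\omega_i-1=\frac{i(2n-i-1)}{(n-i)(n-i-1)}\le\frac in\cdot\frac{2-z}{(1-z)^2}\le\frac{2.3\,i}n .
$$
For $i\ge2$ we have $\min(i,k)^2\le(k+2)(i-1)$. Also,
$$
\mathbb E\sum_i(i-1)b_i^2\le\mathbb E\sum_{i<j}b_ib_j=\frac{n-1}{2n}\Delta.
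$$
So the first term of (11) is at most $2.645(k+2)\Delta/n^2$.

For the second term, use (7) with $g_i=e_ib_i$. Here $[g]_{ij}\le e_{\min(i,j)}$. Since $e_1=0$ and $b_i\le b_1$, the bracket in (7) is at most $2e_p\sum_{j\ne i}b_j$. Moreover, $\mathbb E\sum_i\sigma_i\sum_{j\ne i}b_j=\Delta$ and $e_p\le(2.3k+2)/n$. The second term is thus at most $(9.2k+8)\Delta/n^2$. The two bounds sum to at most $(12k+14)\Delta/n^2$. ∎

Let $\Gamma\ge1$ be the smallest number with $\Gamma^{-1}\Sigma_0\preceq\widehat\Sigma\preceq\Gamma\Sigma_0$. Its law does not depend on $\Sigma_0$, and
$$
s_i\in[\Gamma^{-1},\Gamma],\qquad b_i/\lambda_i\in[\Gamma^{-1},\Gamma]. \tag{12}
$$

**Lemma 3 (Comparison).**

*(i) For fixed $a>0$ and $\delta\in(0,1)$, the moment $\mathbb E\Gamma^a$ is bounded over all large $n$ and $p\le(1-\delta)n$.*

*(ii) Let $\mathfrak m(b)=\prod_jb_j^{k_j}$ with $\sum_j|k_j|\le10$. As $p/n\to0$, both $\mathbb E\,\mathfrak m(b)$ and $\mathbb E[s_i\mathfrak m(b)]$ equal $(1+o(1))\mathfrak m(\lambda)$, uniformly in $\Sigma_0$, $i$ and $\mathfrak m$.*

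*Proof.* Let $Y$ be a $p\times n$ standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt p+t$ of $\sqrt n$ (Davidson and Szarek, 2001, Theorem II.13). For $n-p\ge4$ and $t\ge1$, the smallest singular value is at most $(n-p+1)/(et\sqrt n)$ with probability at most $t^{-(n-p+1)}$ (Halko, Martinsson and Tropp, 2011, Proposition 10.4). These two bounds give (i).

The first bound also gives $\Gamma\to1$ in probability as $p/n\to0$. By (i), $\mathbb E\Gamma^{\pm11}\to1$. Now (ii) follows from (12). ∎

## B Proofs

### B.1 Proof of Theorem 1

**Lemma 4 (Limiting action).** *Let $\Sigma$ be an estimator with $\beta=\beta(\Sigma)<\infty$, and let $\theta\ge0$. If $\theta>0$, assume $\alpha=\alpha(\Sigma)<\infty$; otherwise read $\theta\alpha=0$. There is a sequence of outcomes along which $\max_ib_{i+1}/b_i\to0$ and $T^{-1}\Sigma T^{-\top}$ converges to some $N\in\mathbb S^p_{++}$ with*
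$$
L(N,\Omega)+\theta A(N_{11})\le\beta+\theta\alpha .
$$

*Proof.* Let $\mathcal G$ be the group of lower triangular matrices with positive diagonal, and write $\Sigma_0=\Theta\Theta^\top$ with $\Theta\in\mathcal G$. The data matrix factors as $\sqrt n\,TQ$, where $Q$ has orthonormal rows, is independent of $T$, and has a law free of $\Sigma_0$. We absorb any randomization into $Q$. By Bartlett's decomposition, $T=\Theta Z$. The entries of $Z$ are independent, with $nZ_{ii}^2\sim\chi^2_{n-i+1}$ and $\sqrt nZ_{ij}\sim\mathcal N(0,1)$ for $j<i$.

**Step 1: The risk of a constant action.** Let $W=Z^{-1}Z^{-\top}=T^{-1}\Sigma_0T^{-\top}$. The rows $z_i$ of $Z^{-1}$ satisfy $Z_{ii}z_i=\mathbf e_i-\sum_{j<i}Z_{ij}z_j$. Hence $\mathbb EW$ is diagonal, and
$$
\mathbb EW_{ii}=\frac{n+\sum_{j<i}\mathbb EW_{jj}}{n-i-1}.
$$
Since $\sum_{j<i}\omega_j=n(i-1)/(n-i)$, induction gives $\mathbb EW=\Omega$. Define
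$$
L_\theta(N,W)\triangleq L(N,W)+\theta(N_{11}/W_{11}-1)^2 .
$$
This loss is invariant under simultaneous congruence by elements of $\mathcal G$. Since $1/W_{11}\sim\chi_n^2/n$,
$$
\mathbb EL_\theta(N,W)=M_{n,p}+L(N,\Omega)+\theta A(N_{11}). \tag{13}
$$

**Step 2: Averaging over the group.** Choose compact sets $K_k\uparrow\mathcal G$ with $\mathbb P(Z\in K_1)>0$, and put $\ell_k(N)=\mathbb E[\mathbf 1_{\{Z\in K_k\}}L_\theta(N,W)]$. Let $\mu$ be a right Haar measure on $\mathcal G$. The group is solvable, hence amenable. So there are compact sets $F_k$ with
$$
0<\mu(F_kK_k^{-1})\le(1+1/k)\mu(F_k)
$$
(Emerson and Greenleaf, 1967).

A left translation multiplies $\mu$ by a constant and preserves this inequality. We replace $F_k$ by $\operatorname{diag}(1,\epsilon,\dots,\epsilon^{p-1})F_k$. By compactness, for small $\epsilon$:

- every $T\in F_k$ has $\max_ib_{i+1}/b_i\le1/k$;
- every $\Theta\in F_kK_k^{-1}$ has $\operatorname{Tr}(\Sigma_0)^2\le(1+1/k)(\Sigma_0)_{11}^2$.

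At such $\Theta$, the $L_\theta$-risk of $\Sigma$ is at most $M_{n,p}+\beta+(1+1/k)\theta\alpha$. On the other hand, restricting to $Z\in K_k$ and substituting $T=\Theta Z$ gives
$$
\int_{F_kK_k^{-1}}\mathbb EL_\theta\big(\Sigma(\Theta Z,Q),\Theta\Theta^\top\big)\,\mu(d\Theta)\ge\mathbb E\int_{F_k}\ell_k\big(T^{-1}\Sigma(T,Q)T^{-\top}\big)\,\mu(dT).
$$
So there are outcomes with $T\in F_k$ at which $N_k=T^{-1}\Sigma T^{-\top}$ satisfies $\ell_k(N_k)\le M_{n,p}+\beta+\theta\alpha+o(1)$.

**Step 3: Passing to the limit.** The functions $\ell_k$ are continuous and increase with $k$. By Jensen's inequality,
$$
\ell_1(N)\ge\mathbb P(Z\in K_1)\,L\big(N,\mathbb E[W\mid Z\in K_1]\big),
$$
so $\ell_1$ has compact sublevel sets in $\mathbb S^p_{++}$. A subsequence of $N_k$ therefore converges to some $N$, and $\ell_j(N)\le M_{n,p}+\beta+\theta\alpha$ for every $j$. Monotone convergence and (13) finish the proof. ∎

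*Proof of Theorem 1.* The quantity $L(N,\Omega)$ is twice the Kullback–Leibler divergence of $\mathcal N(0,\Omega)$ from $\mathcal N(0,N)$. Passing to the first marginal gives $L(N,\Omega)\ge\psi(\omega_1/N_{11})=B(N_{11})$. Both $A$ and $B$ decrease to the left of $\mathcal I$ and increase to its right. Lemma 4 thus yields
$$
\beta+\theta\alpha\ge\min_{c\in\mathcal I}\big(B(c)+\theta A(c)\big)\qquad\text{for all }\theta>0. \tag{14}
$$
Both functions are convex on $\mathcal I$, so the set $\{(A(c),B(c)):c\in\mathcal I\}+\mathbb R_+^2$ is closed and convex. If it did not contain $(\alpha,\beta)$, a linear functional with nonnegative coefficients would separate the two strictly. A small perturbation makes both coefficients positive, contradicting (14). ∎

### B.2 Proof of Theorem 2

By Theorem 1 and the strict monotonicity of $A$ and $B$ on $\mathcal I$, it suffices to prove $\alpha\le A(c)$ and $\beta\le B(c)$. Part (i) is Lemma 2 with $l=1$ and $k=p$.

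For part (ii), let $k=\lfloor n/20\rfloor$. By part (i) we may assume $p>k$. Below, $C$ and $\varepsilon$ are positive constants that depend only on $\delta$. The $o(1)$ terms refer to $n\to\infty$ and are uniform in $p$, $c$ and $\Sigma_0$.

All estimators used are scale equivariant, so assume $\operatorname{Tr}(\Sigma_0)=1$. Then $\lambda_i\le1/i$. We measure the flatness of the spectrum by $f\triangleq n\lambda_k$, and note that
$$
\Delta\ge1-\lambda_1\ge\frac{k-1}{n}f. \tag{15}
$$
Define the normalized excess losses
$$
\mathcal E_F(\Sigma)\triangleq n\big(\|\Sigma-\Sigma_0\|_F^2-A(c)\big),\qquad\mathcal E_S(\Sigma)\triangleq\frac{L(\Sigma,\Sigma_0)-M_{n,p}-B(c)}n .
$$
We write $\mathcal E$ for either one. The goal is an estimator with $\mathbb E\mathcal E\le0$ for both.

**Step 1: The estimator $\Sigma_c$.** We claim that
$$
\mathbb E\mathcal E(\Sigma_c)\le-\varepsilon f+Cf^2. \tag{16}
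$$
The estimator $\Sigma_c$ differs from that of Lemma 2(ii) only at indices $i>k$. By (4) and (12), its Frobenius loss is larger by at most
$$
\sum_{i>k}(\omega_ib_i-\sigma_i)^2\le C\Gamma^4f^2/n.
$$
Together with Lemma 2(ii), Lemma 3(i) and (15), this proves (16) for $\mathcal E_F$.

For $k/2\le i<j\le k$, (12) gives $(s_i+s_j)r_{ij}\ge2\Gamma^{-3}\lambda_k/\lambda_i\ge\Gamma^{-3}kf/n$. Since $\mathbb E\Gamma^{-3}\ge(\mathbb E\Gamma)^{-3}$,
$$
\frac2{n^2}\,\mathbb E\sum_{k/2\le i<j\le k}(j-i)(s_i+s_j)r_{ij}\ge\varepsilon nf. \tag{17}
$$
Lemma 2(i) now proves (16) for $\mathcal E_S$.

**Step 2: A splitting estimator.** Let $m=\lfloor\sqrt n\rfloor$, $n'=n-m$ and $l=\lceil n^{3/4}\rceil$. Primes denote quantities computed from the first $n'$ samples. Let $\widehat\Sigma''$ be the sample covariance matrix of the other $m$. Define $\Sigma^{\rm sp}=\sum_ix_iv_i'v_i'^\top$, where
$$
x_i=b_i'\quad(i\le l),\qquad x_i=v_i'^\top\widehat\Sigma''v_i'\quad(i>l).
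$$
For $i>l$ we have $x_i=\sigma_i'\chi_i$, where $\chi_i\sim\chi_m^2/m$ is independent of the first $n'$ samples. We claim that
$$
\mathbb E\mathcal E(\Sigma^{\rm sp})\le-\varepsilon f+o(1). \tag{18}
$$
By (4),
$$
\|\Sigma^{\rm sp}-\Sigma_0\|_F^2\le\|\widehat\Sigma'-\Sigma_0\|_F^2+\sum_{i>l}\sigma_i'^2(\chi_i-1)^2. \tag{19}
$$
The first term has mean $(2-\Delta)/n'$. Since $\sigma_i'\le\Gamma'^2/i$, the second has $L^2$ norm at most $C/(lm)=o(1/n)$. As $A(c)\ge2/(n+2)$, (15) gives (18) for $\mathcal E_F$.

For $i>l$, the conditional mean of $\sigma_i'/x_i+\log x_i$ is at most
$$
1+\log\sigma_i'+\frac2{m-2}=\min_{x>0}\Big(\frac{\sigma_i'}x+\log x\Big)+\frac2{m-2}.
$$
Compare with the choice $x=\omega_i'b_i'$, and apply Lemma 2(i) and (17) at sample size $n'$. This gives
$$
R_S(\Sigma^{\rm sp})\le M_{n',p}+Cl-\varepsilon nf+\frac{2p}{m-2}.
$$
The derivative of $\nu\mapsto\mathbb E\log\chi^2_\nu$ is $O(1/\nu)$. So each summand of $M_{n,p}$ changes by at most $Cm/n$ when $n$ is replaced by $n'$, and $M_{n',p}\le M_{n,p}+Cm$. This proves (18) for $\mathcal E_S$.

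**Step 3: Second moments.** We show that both excess losses of both estimators have $L^2$ norm at most $C$. For either estimator, in its own eigenbasis, the bound $\psi(x)\le x+1/x$ gives
$$
L(\Sigma,\Sigma_0)\le\langle\Sigma^{-1},\Sigma_0\rangle+\langle\Sigma_0^{-1},\Sigma\rangle\le\Gamma\sum_i\Big(\frac{b_i}{x_i}+\frac{x_i}{b_i}\Big).
$$
This has $L^2$ norm at most $Cn$, and $|M_{n,p}|\le Cn$.

The entries of $\widehat\Sigma-\Sigma_0$ are quadratic polynomials in Gaussian variables. By hypercontractivity, their $L^4$ norms are at most three times their $L^2$ norms. Hence $\|\widehat\Sigma-\Sigma_0\|_F^2$ has $L^2$ norm at most $C/n$. With (19), this handles $\Sigma^{\rm sp}$. The $i$th weight of $\Sigma_c$ is within $Ci/n$ of one, and $ib_i\le\operatorname{Tr}\widehat\Sigma$. So $\|\Sigma_c-\widehat\Sigma\|_F^2\le C\Gamma^2/n$, which handles $\Sigma_c$.

**Step 4: Switching.** Let $\widehat f=nb_k/\operatorname{Tr}\widehat\Sigma$ and $\pi=\min(1,K\widehat f)$, with $K$ to be chosen. The final estimator equals $\Sigma^{\rm sp}$ with conditional probability $\pi$, and $\Sigma_c$ otherwise.

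By (12), $\Gamma^{-2}f\le\widehat f\le\Gamma^2f$. Since $1-\pi\le1/(K\widehat f)$, the mean $\bar\pi=\mathbb E\pi$ satisfies
$$
\bar\pi\le CKf,\qquad1-\bar\pi\le\frac C{Kf}.
$$
Write $\widehat\Sigma=\Sigma_0^{1/2}YY^\top\Sigma_0^{1/2}/n$ with $Y$ standard Gaussian. Then $\|\nabla_Yb_i\|_F^2=4\sigma_ib_i/n\le4\Gamma b_i^2/n$, and so $\|\nabla_Y\widehat f\|_F\le4\widehat f\sqrt{\Gamma/n}$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\pi)\le CK^2f^2/n$.

By (16), (18) and Step 3, each mean excess loss of the final estimator is
$$
(1-\bar\pi)\mathbb E\mathcal E(\Sigma_c)+\bar\pi\,\mathbb E\mathcal E(\Sigma^{\rm sp})+\operatorname{Cov}\big(\pi,\mathcal E(\Sigma^{\rm sp})-\mathcal E(\Sigma_c)\big)\le f\Big(-\varepsilon+\frac CK+K\,o(1)\Big).
$$
Choose $K=2C/\varepsilon$ and then $n$ large. The right side is then negative for every $\Sigma_0$. ∎

### B.3 Proof of Theorem 3

For part (i), we may assume $\beta<\infty$. Condition (2) gives $\alpha\le A(1)$. The number $c$ in Theorem 1 is then at most one, so $\beta\ge B(1)$.

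For part (ii), put $\kappa=2-\eta$ with $\eta\in(0,1)$ to be chosen. Here $C$ denotes absolute constants. The $o(1)$ terms refer to $p/n\to0$ and are uniform in $\Sigma_0$, $\eta$ and all indices. Since $t_i\le pb_i$, the matrix $\Sigma^\dagger$ is positive definite when $n\ge2p$.

Write $r=b_2/b_1$ and $\bar t_i=\sum_{j>i}b_j$. Set $a_1^0=0$ and $a_i^0=2i$ for $i\ge2$. We will use
$$
0\le t_{j-1}-t_j\le b_j,\qquad t_p=0,\qquad\partial_1t_1=2r^2(1-r),\qquad\partial_it_i=0\quad(i\ge2). \tag{20}
$$

**Step 1: Reducing the Frobenius risk to a deterministic expression.** Let $a_i=n(c_i-1)$. This sequence is nondecreasing, and $a_i=(1+o(1))a_i^0$. The eigenvalues of $\Sigma^\dagger$ are $b_i+y_i/n$, where $y_i=a_ib_i-\kappa t_i$ is regular. For $i<j$,
$$
[y]_{ij}=a_i-\frac{J_{ij}}{b_i-b_j},\qquad J_{ij}\triangleq(a_j-a_i)b_j+\kappa(t_i-t_j)\ge0 .
$$
We bound $1/(1-r_{ij})\ge1+q_{ij}$, where
$$
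q_{12}=r+r^2,\qquad q_{1j}=0\ \ (j\ge3),\qquad q_{i,i+1}=4r_{i,i+1}^2\ \ (i\ge2),\qquad q_{ij}=r_{ij}\ \ (2\le i\le j-2).
$$
By (4) and (7),
$$
n^2\big(R_F(\Sigma^\dagger)-R_F(\widehat\Sigma)\big)\le\mathbb E\Big[\sum_iy_i^2+4\sum_is_ib_i^2\partial_iy_i+2\sum_{i<j}(s_i+s_j)\big(a_ib_ib_j-b_jJ_{ij}(1+q_{ij})\big)\Big]. \tag{21}
$$

Let $G\triangleq\sum_{j\ge2}j^2b_j^2$. Copson's inequality $\sum_i(\sum_{j\ge i}z_j)^2\le4\sum_jj^2z_j^2$ (Hardy, Littlewood and Pólya, 1952, Theorem 331), applied to $z_j=b_{j+1}$, gives $\sum_i\bar t_i^{\,2}\le4G$.

Expand the integrand of (21) into monomials as in Lemma 3(ii), each possibly multiplied by one $s_i$. With the factors $s_i$ omitted, the absolute values of these terms sum to at most $C(G+\sum_i\bar t_i^{\,2})\le CG$. Replacing $s_i$, $a_i$ and $\kappa$ by $1$, $a_i^0$ and $2$ changes the mean of each term by a relative amount at most $C\eta+o(1)$. If $\Phi$ denotes the integrand after these replacements, then
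$$
n^2\big(R_F(\Sigma^\dagger)-R_F(\widehat\Sigma)\big)\le\mathbb E\Phi+(C\eta+o(1))\,\mathbb EG. \tag{22}
$$

**Step 2: The inequality $\Phi\le-G/140$.** In this step $a_i=a_i^0$ and $\kappa=2$. Put $u=2(\bar t_1-t_1)=b_2(4r-2r^2)$. We use the identities
$$
2\sum_{j>i}b_j(\bar t_i-\bar t_j)=\bar t_i^{\,2}+\sum_{j>i}b_j^2,\qquad\sum_{i<j}(a_j^0-a_i^0)=j(j-1)+2\quad\text{for fixed }j\ge2 .
$$
In $\Phi$, the terms $a_i^0b_i\bar t_i$, $\bar t_i^{\,2}$ and $u\bar t_1$ all cancel. For $j\ge2$, the remaining coefficient of $b_j^2$ is
$$
4j^2+8j-4\big(j(j-1)+2\big)-4(j-1)=8j-4.
$$
Therefore
$$
\Phi=\sum_{j\ge2}(8j-4)b_j^2+u^2-16(1-r)b_2^2-4\sum_{i<j}b_jJ_{ij}q_{ij}. \tag{23}
$$

For the pair $(1,2)$, we have $0\le u\le4rb_2$ and $J_{12}\ge4b_2$. Hence
$$
u^2-16(1-r)b_2^2-4b_2J_{12}q_{12}\le-16b_2^2 .
$$
For $2\le i<j$, we have $J_{ij}\ge4(j-i)b_j$. If $j=i+1$, completing a square gives
$$
4b_jJ_{ij}q_{ij}\ge64\,\frac{b_j^4}{b_i^2}\ge24b_j^2-\frac94b_i^2 .
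$$
If $m=j-i\ge2$, then $\max_{z\ge0}(z^2-mz^3)=4/(27m^2)$ gives
$$
4b_jJ_{ij}q_{ij}\ge16m\frac{b_j^3}{b_i}\ge8b_j^2-\frac{32}{27m^2}b_i^2+8m\frac{b_j^3}{b_i}.
$$
Insert these bounds into (23), and note that $\sum_{m\ge2}32/(27m^2)<1$. The coefficient of $b_2^2$ is at most $12-16+\frac{13}4=-\frac34$. For $j\ge3$, that of $b_j^2$ is at most $8j-4-24-8(j-3)+\frac{13}4=-\frac34$. Thus
$$
\Phi\le-\tfrac34U-8V,\qquad U\triangleq\sum_{j\ge2}b_j^2,\qquad V\triangleq\sum_{2\le i\le j-2}(j-i)\frac{b_j^3}{b_i}.
$$

It remains to compare $G$ with $U$ and $V$. For $j\ge8$, the interval $[j/2,3j/4]$ contains at least $j/8$ integers $i$. Writing $j'=\lceil j/2\rceil$, we get $V\ge\frac1{32}\sum_{j\ge8}j^2b_j^3/b_{j'}$. Moreover,
$$
b_j^2\le\frac1{16}b_{j'}^2+4\frac{b_j^3}{b_{j'}},\qquad\sum_{j\ge8}j^2b_{j'}^2\le8G .
$$
Hence $G\le49U+G/2+128V$, that is, $G\le98U+256V$. This proves $\Phi\le-G/140$.

Now fix $\eta$ so that $C\eta\le1/1000$ in (22). By Lemma 3(ii), $\mathbb EG=(1+o(1))\sum_{j\ge2}j^2\lambda_j^2$. The Frobenius bound follows when $p/n$ is small enough.

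**Step 3: Reducing the Stein risk.** Put $\nu_i=t_i/b_i$ and $w_i=\kappa\nu_i/(nc_i)\in[0,2p/n]$. The eigenvalues of $\Sigma^\dagger$ are $c_ib_i(1-w_i)$. Let $g_i=(1+w_i)/c_i$, which is regular. Then
$$
\frac1{c_i(1-w_i)}\le g_i+(1+o(1))w_i^2,\qquad\log(1-w_i)\le-w_i-\frac{w_i^2}2 .
$$
By (5) and (8), the quantity $R_S(\Sigma^\dagger)-M_{n,p}-B(1)$ is at most the mean of
$$
(\omega_1-1)w_1+\sum_i\big((1+o(1))s_i-\tfrac12\big)w_i^2-2\sum_is_ib_i\partial_i\phi_i-\sum_{i<j}(s_i+s_j)\frac{r_{ij}}{1-r_{ij}}(\phi_i-\phi_j). \tag{24}
$$

Let $\phi^0$ be given by (6) for the constants $1/c_i$. Then
$$
\phi_i=\phi_i^0+\zeta_i\nu_i+\sum_{j>i}\frac{\zeta_j\nu_j}{n-j},\qquad\zeta_i\triangleq\frac{\kappa}{nc_i^2(n-i-1)}=(1+o(1))\frac\kappa{n^2}.
$$
The sequence $\zeta_i$ decreases, because both $c_i$ and $c_i(n-i-1)$ increase. For $j>i$, the function $\nu_j$ does not depend on $b_i$. So (20) gives $-b_i\partial_i\phi_i\le\zeta_i\nu_i$.

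By (6) and (10), $\phi_i^0-\phi_{i+1}^0=\frac2{n(n-1)}$ for $i\ge2$. For $i=1$ there is an additional term $\frac2{n(n-2)}$. Thus $\phi_i^0-\phi_j^0\ge(a_j^0-a_i^0)/n^2$ for $i<j$, and
$$
\phi_i-\phi_j\ge\frac{a_j^0-a_i^0}{n^2}+\zeta_j(\nu_i-\nu_j).
$$
Since $\nu_i-\nu_j=(t_i-t_j)/b_i-(1-r_{ij})\nu_j$ and $r_{ij}\nu_j=t_j/b_i$, it follows that
$$
\frac{r_{ij}}{1-r_{ij}}(\phi_i-\phi_j)\ge r_{ij}\frac{a_j^0-a_i^0}{n^2}+\zeta_jr_{ij}\frac{t_i-t_j}{b_i}-\zeta_j\frac{t_j}{b_i}.
$$

Insert these bounds into (24) and multiply by $n^2$. Define $H_i\triangleq\frac12\sum_{j>i}(a_j^0-a_i^0)r_{ij}$. We have
$$
\Big(\sum_{j>i}r_{ij}\Big)^2\le2\sum_{j>i}(j-i)r_{ij}\le2H_i .
$$
Together with $\sum_{j>i}t_j=\sum_{j>i}(j-i-1)b_j$, this shows that the absolute values of the resulting monomials sum to at most $C\sum_iH_i$. As in Step 1, Lemma 3(ii) yields
$$
n^2\big(R_S(\Sigma^\dagger)-M_{n,p}-B(1)\big)\le\mathbb E\Psi+o(1)\,\mathbb E\sum_iH_i, \tag{25}
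$$
where
$$
\Psi=2\kappa\nu_1+\sum_i\Big[\frac{\kappa^2}2\nu_i^2+2\kappa\nu_i+2\kappa\sum_{j>i}\frac{t_j}{b_i}-4H_i-2\kappa\sum_{j>i}r_{ij}\frac{t_i-t_j}{b_i}\Big].
$$

**Step 4: Bounding $\Psi$.** The formula for $\sum_{j>i}t_j$ and the bound $t_i\le\bar t_i$ give
$$
(1+\mathbf 1_{\{i=1\}})\nu_i+\sum_{j>i}\frac{t_j}{b_i}\le H_i .
$$
By (20),
$$
\sum_{j>i}b_j(t_i-t_j)\ge\sum_{j>i}(t_{j-1}-t_j)(t_i-t_j)\ge\int_0^{t_i}z\,dz=\frac{t_i^2}2 .
$$
Therefore
$$
\Psi\le\sum_i\Big[\Big(\frac{\kappa^2}2-\kappa\Big)\nu_i^2+(2\kappa-4)H_i\Big]\le-2\eta\sum_iH_i .
$$
Since $H_1>0$, the right side of (25) is negative when $p/n$ is small enough. ∎

### B.4 Proof of Theorem 4

Assume $\beta(\Sigma^\star)<\infty$, and take the outcomes and the matrix $N$ from Lemma 4 with $\theta=0$. The eigenvalues of $T^{-1}\Sigma^\star T^{-\top}$ are the multipliers $m_i=x_i/b_i$. After passing to a subsequence, they converge to the eigenvalues of $N$, which are positive. Hence $x_{i+1}/x_i\to0$ for all $i$. In particular, $\gamma>0$ eventually, since $\gamma=0$ makes all $x_i$ equal.

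By (3) and Table 2, $\gamma h(m_i)=x_i^{-q}-\tau x_i^{2-q}$. So for $i<j$,
$$
h(m_j)-h(m_i)=\frac1\gamma\big(x_j^{-q}-x_i^{-q}\big)+\frac\tau\gamma\big(x_i^{2-q}-x_j^{2-q}\big).
$$
Both terms on the right are eventually nonnegative, and the left side is bounded. So both terms are bounded for $(i,j)=(1,p)$. For $2\le i<j\le p-1$, each term is either zero or negligible compared with the corresponding term for $(1,p)$. Hence $m_2,\dots,m_{p-1}$ have a common limit $m$, and $N$ has an eigenvalue of multiplicity at least $p-2$.

Let $\mu_1\le\dots\le\mu_p$ be the eigenvalues of $N$. The trace rearrangement inequality gives $\langle N^{-1},\Omega\rangle\ge\sum_i\omega_i/\mu_i$. Therefore
$$
\beta(\Sigma^\star)\ge L(N,\Omega)\ge\sum_i\psi(\omega_i/\mu_i)\ge\sum_{i\in\mathcal J}\psi(\omega_i/m)
$$
for some set $\mathcal J$ of $p-2$ consecutive indices.

Consecutive values of $\log\omega_i$ differ by $\log\frac{n-i}{n-i-2}\ge2/n$. Pair the $j$th smallest index in $\mathcal J$ with the $j$th largest. At least one index of this pair has $|\log(\omega_i/m)|\ge(p-1-2j)/n$. Also, $\psi(e^z)\ge t^2/3$ whenever $|z|\ge t$ and $0\le t\le1$. Consequently,
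$$
\beta(\Sigma^\star)\ge\frac1{3n^2}\sum_{1\le j\le(p-2)/2}(p-1-2j)^2=\frac1{3n^2}\binom{p-1}3 . \qquad∎
$$
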